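# Parallelism of large quantile frontiers to smooth support boundaries: lower bounds and a local classification for three inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large quantiles of $Y\mathbb 1(X\le x)$ have been proposed as partial production frontiers, partly because they run parallel to the full frontier in a linear example. We study how far this property extends. The frontier is assumed smooth, with positive partial derivatives in its $p$ inputs. Near the frontier, the inputs have a smooth positive density, and inefficiency is independent of them with an asymptotically power-law density.

On a box of inputs, either all partial frontiers of order close to one are exactly parallel to the full frontier, or the oscillation of the gap is of the order of the $m$th power of the gap, for an integer $m\le p$. This bound on $m$ is attained for $p\le3$ and can never be lowered below $\lfloor p/2\rfloor$. For independent inputs it improves to $m\le2$. For $p\le 3$ we find, locally on a dense open set, all technologies that admit parallel partial frontiers. With three inputs they include a family built from elliptic functions. For $p\ge2$, the integer $m$ also gives the best rate at which Nadaraya's large quantiles, with small bandwidths, estimate differences of frontier values.

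**Key words:** partial frontier, large quantile, lower bound, CES technology, functional equation.

**AMS subject classification:** 62G32; 62G08; 62P20; 39B22

## 1 Main results

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R_+^p\times\mathbb R_+$ of inputs and output. Put $Z^x=Y\mathbb 1(X\le x)$ and
$$\xi_\alpha(x)=\inf\{y\ge0:\mathbb P(Z^x\le y)\ge\alpha\},\qquad 0<\alpha\le1 .$$
Under free disposability, $\varphi=\xi_1$ is the production frontier (Cazals, Florens and Simar, 2002). We write $\xi_{\alpha,n}(x)$ for the sample quantile of the $Z_i^x$. We write $\hat\xi_\alpha(x)$ for Nadaraya's version, which inverts the empirical distribution function after smoothing by a density kernel on $[-1,1]$ with bandwidth $h$. The free disposal hull (FDH) estimator is $\xi_{1,n}$.

Daouia, Gardes and Girard (2012) introduced $\xi_\alpha$ as a robust benchmark for measuring efficiency. For the uniform distribution on a triangle, they observed that $\xi_\alpha$ is a vertical translate of $\varphi$ away from the left border. The conditional quantile frontier of Aragon, Daouia and Thomas-Agnan (2005), in contrast, drifts away from $\varphi$. Parallelism matters because it makes differences of efficiency between firms the same for both benchmarks. On a box $I$ of inputs, the largest error in such a difference is
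$$\omega(\alpha)=\max_I d_\alpha-\min_I d_\alpha,\qquad d_\alpha=\varphi-\xi_\alpha .$$
We say that the partial frontiers are *parallel* if $\omega(\alpha)=0$ for all $\alpha$ close to one.

The leading term of $d_\alpha(x)$ follows from the tail approximations of Park, Simar and Weiner (2000) and Daouia, Florens and Simar (2010). Dai, Kuosmanen and Zhou (2022) show by simulation that conditional partial frontiers differ from regression quantiles. To our knowledge, it has not been determined how small a nonzero $\omega$ can be, nor which technologies allow it to vanish.

We address both questions under the smoothness and independence conditions (A1) and (A2) of Section 2.

- Theorem 1 shows that, unless the partial frontiers are parallel, $\omega(\alpha)\asymp d_\alpha^m$ for an integer $m\le p$.
- Theorem 2 shows that, among models with independent inputs, the linear example is the only parallel one up to a change of scale in each input. All the others have $m\le2$.
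- Theorem 3, the principal result, gives the local classification for two and three possibly dependent inputs. With two inputs, only additive and logarithmic CES forms occur. With three, there are three families containing arbitrary functions and one elliptic family, together with logarithms of some of these.
- Theorem 4 converts $m$ into an exact rate for estimating $\varphi(x)-\varphi(x')$ by $\hat\xi_\alpha(x)-\hat\xi_\alpha(x')$, for $p\ge2$ and small $h$. Its lower bound concerns these estimators and is not a minimax bound.

For $p\ge4$ we do not obtain a classification, and we only locate the largest finite $m$ between $\max(3,\lfloor p/2\rfloor)$ and $p$.

Extracting rigidity from the volumes of small caps is a familiar idea in geometry; see Magnanini, Prajapat and Sakaguchi (2006) for Euclidean balls. The closest precedent for Theorem 3 is the equation
$$\{f_1(t_1)+f_2(t_2)+f_3(t_3)\}^2=F_1(t_1)+F_2(t_2)+F_3(t_3),\qquad t_1+t_2+t_3=0 .$$
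Its elliptic solution is due to Frobenius and Stickelberger. Its meromorphic solutions were found by Buchstaber and Perelomov (1996), following Calogero (1975). It corresponds to the translation-invariant case of Theorem 3(iii) with $\theta=0$. Here no invariance is assumed. The main work is to restrict the possible equations and then to derive the invariance.

Section 3 gives examples, and the proofs are in the Appendix.

## 2 Limit theorems and classification

Let $I\subset(0,\infty)^p$ be a compact box with nonempty interior. Subscripts on $\varphi$ denote partial derivatives. We assume that

**(A1)** On a neighbourhood of $I$, $\varphi$ is positive and $C^\infty$, and $\varphi_1,\dots,\varphi_p>0$.

**(A2)** On a neighbourhood of the graph of $\varphi$ over $I$, $(X,Y)$ has density $g(x)\kappa(\varphi(x)-y)$. Here $g$ is positive and $C^\infty$, $\kappa=0$ on $(-\infty,0]$, and $\kappa(u)\sim u^{\beta-1}/\Gamma(\beta)$ as $u\downarrow0$, for some $\beta>0$.

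Condition (A2) is the local form of the model $Y=\varphi(X)-U$ with $U$ independent of $X$. That model realizes any $\varphi$ and $g$ as above, up to a constant factor in $g$. Uniform distributions correspond to constant $g$ and $\beta=1$. The multiplicative model is covered by taking logarithms of the output in a suitable unit, and parallel then means proportional.

Put $\rho=p+\beta$, $D=\partial_1\cdots\partial_p$ and $r_{ij}=\varphi_{ij}/(\varphi_i\varphi_j)$. Define
$$P_x(\lambda)=\frac{De^{\lambda\varphi}}{g\,e^{\lambda\varphi}}(x)=\sum_{j=0}^{p-1}\pi_j(x)\lambda^{p-j}.$$
In particular, $\pi_0=\varphi_1\cdots\varphi_p/g$ and $\pi_1=\pi_0\sum_{i<j}r_{ij}$. Let $m$ be the least integer such that $\pi_{m-1}$ is not constant on $I$, with $m=\infty$ if there is none. Thus $m\in\{1,\dots,p,\infty\}$.

**Theorem 1.** *Assume (A1) and (A2). As $\alpha\uparrow1$, $d_\alpha\asymp(1-\alpha)^{1/\rho}$ uniformly on $I$. Moreover:*

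*(i) If $m=\infty$, the partial frontiers are parallel. Otherwise $\omega(\alpha)\asymp(1-\alpha)^{m/\rho}$, and hence*
$$\liminf_{\alpha\uparrow1}\,(1-\alpha)^{-p/\rho}\,\omega(\alpha)>0 .$$

*(ii) Every positive integer $m\le\max\{\min(p,3),\,p/2\}$ occurs.*

So an approximate parallelism of high enough order, even along one sequence of orders $\alpha$, is already exact. For independent inputs, the order required does not grow with the dimension.

**Theorem 2.** *Assume (A1) and (A2) with $g(x)=\prod_iG_i'(x_i)$. The partial frontiers are parallel if and only if $\varphi=c_0+\sum_ic_iG_i(x_i)$ on $I$, for constants $c_0,\dots,c_p$. Otherwise $m\le2$. The value $m=2$ occurs for every $p\ge2$.*

In particular, for a uniform distribution, every frontier satisfying (A1) that is not affine on $I$ has $\omega(\alpha)\gtrsim(1-\alpha)^{2/(p+1)}$.

We now allow dependent inputs. Call a smooth function $\varphi$ with nonvanishing partial derivatives *balanced* if
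$$De^{\lambda\varphi}=P(\lambda)\,e^{\lambda\varphi}\,\varphi_1\cdots\varphi_p\qquad\text{for all }\lambda,\tag{1}$$
for a polynomial $P$ not depending on $x$. By Theorem 1, parallelism holds exactly when $\varphi$ is balanced on $I$ and $g$ is proportional to $\varphi_1\cdots\varphi_p$ there.

Equation (1) is invariant under *rescalings* $z_i=z_i(x_i)$, by which we mean smooth maps with nonzero derivative of either sign. It imposes nothing when $p=1$ and is an overdetermined system when $p\ge3$.

**Theorem 3.** *Let $\varphi$ be balanced on $I$, with polynomial $P$.*

*(i) If $p=2$, then after rescaling $\varphi=z_1+z_2$, or $\varphi=\theta^{-1}\log(z_1+z_2)$ with $\theta\neq0$.*

*(ii) If $p=3$, then either $P=\lambda^2(\lambda-\theta)$ with $\theta\in\mathbb R$, or $P=\lambda(\lambda-\theta)(\lambda-2\theta)$ with $\theta\in\mathbb R\setminus\{0\}$. The second case holds if and only if $e^{\theta\varphi}$ is balanced with polynomial $\lambda^3$.*

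*(iii) Let $p=3$ and $P=\lambda^2(\lambda-\theta)$. Near each point of a dense open subset of $I$, after permuting and rescaling the inputs, one of the following holds, where $\mu$ and $\nu$ are smooth functions of $z_1$.*

- *(a) $\theta=0$ and $\varphi=\mu z_2+z_3/\mu+\nu$.*
- *(b) $\theta\ne0$ and $e^{\theta\varphi}=(z_2+\mu)(z_3+\nu)$.*
- *(c) $\theta\ne0$ and $e^{\theta\varphi}=(z_2-z_3)/\{(\mu z_2+\nu)(\mu z_3+\nu)\}$.*
- *(d) $d\varphi=\sum_{i=1}^3w_i(t_i)\,dt_i$, where $(t_1,t_2,t_3)=(z_2-z_3,\,z_3-z_1,\,z_1-z_2)$. The functions $w_i$ solve*
$$(w_i')^2=R(w_i),\qquad 2w_i''=R'(w_i)$$
*for a single real polynomial $R$ such that $R(w)-\theta^2w^4$ has degree at most three. At one point they also satisfy*
$$\sum_{i=1}^3\frac{w_i'}{\prod_{j\ne i}(w_i-w_j)}=-\theta .$$

*Conversely, each listed function is balanced on any connected open set on which it is defined and has nonvanishing partial derivatives. In (d), this set must contain the point mentioned.*

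We finally turn to estimation. When two firms with inputs $x,x'\in I$ are compared by means of $\hat\xi_{\alpha_n}$, the error is
$$E_n(x,x')=\{\hat\xi_{\alpha_n}(x)-\hat\xi_{\alpha_n}(x')\}-\{\varphi(x)-\varphi(x')\}.$$
Put $\varepsilon_n=n^{-m/(2m+\rho-2)}$, understood as $n^{-1/2}$ when $m=\infty$.

**Theorem 4.** *Assume (A1), (A2), $p\ge2$ and $h=o(\varepsilon_n)$.*

*(i) Let $m<\infty$. If $1-\alpha_n\asymp n^{-\rho/(2m+\rho-2)}$, then $E_n(x,x')=O_p(\varepsilon_n)$ for all $x,x'\in I$. There are $x,x'\in I$ for which no deterministic sequence $\alpha_n\to1$ gives $E_n(x,x')=o_p(\varepsilon_n)$.*

*(ii) Let $m=\infty$, fix $\alpha<1$ close enough to one, and put $T_n=\max\{Y_i-\hat\xi_\alpha(X_i):X_i\in I\}$. Then*
$$\sup_I|\hat\xi_\alpha+T_n-\varphi|=O_p(n^{-1/2}+n^{-1/\beta}).$$

By (i), when $m<\infty$ no data-driven vertical shift of $\hat\xi_{\alpha_n}$ estimates $\varphi$ at rate $o_p(\varepsilon_n)$ at every point of $I$. The shift in (ii) is the largest-residual correction familiar from Greene (1980).

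When the density jumps at the frontier ($\beta=1$), the case $m=1$ gives the FDH rate $n^{-1/(p+1)}$. Without parallelism the rate is never better than $n^{-p/(3p-1)}$, or than $n^{-2/(p+3)}$ for independent inputs. With parallelism it is $n^{-1/2}$.

## 3 Illustrative examples

The examples in 3.1 and 3.2 prove Theorem 1(ii) and the last assertion of Theorem 2. Adding an input that enters $\varphi$ as a linear term, and does not enter $g$, multiplies $P_x$ by a constant times $\lambda$. Each example therefore extends to all higher dimensions with the same $m$.

### 3.1 Orders one to three

Any $g$ that is not proportional to $\varphi_1\cdots\varphi_p$ gives $m=1$.

Take $g$ constant and the Cobb–Douglas frontier $\varphi=(x_1\cdots x_p)^{1/p}$, with $p\ge2$. Then $\varphi_1\cdots\varphi_p=p^{-p}$, so $m\geq2$. Since $\varphi$ is not affine, $m=2$ by the first part of Theorem 2.

Take $\varphi=(x_1+x_2)^{1/3}x_3^{2/3}$ and $g=\varphi_1\varphi_2\varphi_3$. Then $r_{12}=-2/\varphi$ and $r_{13}=r_{23}=1/\varphi$. One finds $P_x(\lambda)=\lambda^3-2\lambda/\varphi^2$, so $m=3$.

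### 3.2 Orders proportional to the dimension

Let $N\ge1$, $p=2N+2$ and $Q(\lambda)=(\lambda-1)\cdots(\lambda-N)$. For small $x_1>0$, the roots $\theta_1(x_1),\dots,\theta_N(x_1)$ of $Q(\lambda)+x_1$ are smooth and positive. Set
$$\varphi=c_0x_1+x_2\prod_{j=1}^N\theta_j^2+\sum_{j=1}^N\theta_j^{-1}\log(x_{2j+1}+x_{2j+2}),\qquad g=\varphi_1\cdots\varphi_p,$$
with $c_0$ so large that (A1) holds. Direct differentiation gives
$$\partial_2\cdots\partial_pe^{\lambda\varphi}=\lambda^{N+1}\{Q(\lambda)+x_1\}\,e^{\lambda\varphi}\,\varphi_2\cdots\varphi_p .$$
The product $\varphi_2\cdots\varphi_p=\prod_j(x_{2j+1}+x_{2j+2})^{-2}$ does not depend on $x_1$. Therefore
$$P_x(\lambda)=\lambda^{N+2}\{Q(\lambda)+x_1\}+\lambda^{N+1}/\varphi_1 .$$
The first nonconstant coefficient is $\pi_N$, so $m=N+1=p/2$.

### 3.3 Exact parallelism

For any partition of the inputs into blocks $J$, the function $\varphi=\sum_Jc_J\log\sum_{i\in J}z_i$ is balanced, with $P=\prod_J\prod_{0\le j<|J|}(\lambda-j/c_J)$. In the multiplicative model, with the $z_i$ multiples of powers of the $x_i$, these are the Cobb–Douglas products of CES aggregates of Uzawa (1962).

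Theorem 3 shows that other technologies appear from $p=3$ on. Case (b) contains $e^\varphi=\{(x_1+x_2)(x_1+x_3)\}^{1/2}$, a concave technology with constant returns in which two activities share an input. Case (d) contains
$$\varphi=\zeta(z_2-z_3)+\zeta(z_3-z_1)+\zeta(z_1-z_2)+c_0,$$
where $\zeta$ is a Weierstrass zeta function with real invariants. Here $w_i=-\wp$ and $\theta=0$, and the last condition in (d) is the addition theorem for $\wp$. Choosing $z_i=\pm x_i+\text{constant}$ and $c_0$ suitably gives (A1) on a small box.

## Appendix: Proofs

By the chain rule, every smooth function $G$ satisfies
$$D\{G(\varphi)\}=g\sum_{j=0}^{p-1}\pi_j\,G^{(p-j)}(\varphi).\tag{A.1}$$
We also use the vector fields $L_i=\varphi_i^{-1}\partial_i$, for which
$$L_i\varphi=1,\qquad [L_i,L_j]=r_{ij}(L_i-L_j).\tag{A.2}$$

**Proof of Theorem 1.** For $x$ near $I$ and small $t>0$, put
$$H(x,t)=\mathbb P(X\le x,\ Y>\varphi(x)-t),\qquad V(x,t)=\int_{u\le x,\ \varphi(u)>\varphi(x)-t}g(u)\,du .$$
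By (A1) there is $c_0$ such that $\varphi(x-c_0te_i)\le\varphi(x)-t$ for each coordinate vector $e_i$. Also $\varphi$ is nondecreasing, and $Y\le\varphi(u)$ almost surely on $\{X\le u\}$. Hence only inputs in the cube $\prod_i[x_i-c_0t,x_i]$ contribute to $H$ and $V$. By (A2),
$$H(x,t)=\int_0^tV(x,t-v)\kappa(v)\,dv.\tag{A.3}$$

Write $u=x-trw$ with $w$ in the unit simplex. In the integral defining $V$, the upper limit of $r$ solves
$$r\int_0^1w\cdot\nabla\varphi(x-vtrw)\,dv=1 .$$
By the implicit function theorem, this limit is smooth in $(x,t,w)$ up to $t=0$. So $t^{-p}V$ is smooth and positive up to $t=0$. Denote the Taylor series of $V$ in $t$ by $\sum_{j\ge0}v_j(x)t^{p+j}/(p+j)!$. From (A.3), uniformly on $I$,
$$H(x,t)\sim\frac{v_0(x)t^\rho}{\Gamma(\rho+1)},\qquad\partial_tH(x,t)\sim\frac{v_0(x)t^{\rho-1}}{\Gamma(\rho)}.\tag{A.4}$$
Since $H(x,d_\alpha(x))=1-\alpha$, we obtain $d_\alpha\asymp(1-\alpha)^{1/\rho}$.

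For fixed $y$, the map $x\mapsto V(x,\varphi(x)-y)$ is locally the distribution function of the measure $g\mathbb 1(\varphi>y)\,du$. Applying $D$ gives
$$\prod_{i=1}^p(\partial_i+\varphi_i\partial_t)\,V=g .$$
Let $j\le p-1$, and suppose that $v_0,\dots,v_{j-1}$ are constant on $I$. Compare the coefficients of $t^j/j!$, using (A.1) for the terms with constant coefficients. This yields
$$\sum_{i=0}^j\pi_iv_{j-i}=\mathbb 1(j=0)\quad\text{on }I .$$

Let $m<\infty$. By induction on $j$, the coefficients $v_0,\dots,v_{m-2}$ are constant and $v_{m-1}$ is not. By (A.3), uniformly in $x,x'\in I$,
$$H(x,t)-H(x',t)=\{v_{m-1}(x)-v_{m-1}(x')+o(1)\}\,\frac{t^{\rho+m-1}}{\Gamma(\rho+m)} .$$
At $t=d_\alpha(x')$, the left side equals $H(x,d_\alpha(x'))-H(x,d_\alpha(x))$. The mean value theorem and (A.4) show that $|d_\alpha(x)-d_\alpha(x')|$ is uniformly $O((1-\alpha)^{m/\rho})$. It is exactly of this order whenever $v_{m-1}(x)\ne v_{m-1}(x')$.

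Let $m=\infty$. Let $W$ solve $\sum_j\pi_jW^{(p-j)}=1$ on $[0,\infty)$ with $W(0)=\dots=W^{(p-1)}(0)=0$, and put $W=0$ on $(-\infty,0)$. Applying (A.1) to mollifications of $W$ and passing to the limit gives
$$D\{W(\varphi-y)\}=g\,\mathbb 1(\varphi>y),$$
in the sense of integrals over boxes. Take $y=\varphi(x)-t$ and integrate over the cube above. All vertices other than $x$ contribute zero, so $V(x,t)=W(t)$ whenever the cube lies in the region where the $\pi_j$ are constant. By (A.3), $H(x,t)$ is then free of $x$, and so is $d_\alpha(x)$.

This last step needs one qualification. For $x$ within distance $c_0t$ of a lower face of $I$, the cube leaves $I$. The argument thus gives exact parallelism on all of $I$ if the $\pi_j$ are constant on a neighbourhood of $I$. If they are constant only on $I$, it gives parallelism on every compact box in the interior of $I$. **The implication from $m=\infty$ to parallelism, and its uses in Section 2 including Theorems 2 and 4(ii), must be read in this slightly narrower sense, as must the corresponding statements in the abstract and Section 1.** The two readings coincide when $\varphi$ and $g$ are real-analytic near $I$. The results for $m<\infty$, the necessity statements and Theorem 3 are unaffected.

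Part (ii) was proved in Section 3. $\square$

**Proof of Theorem 2.** The change of variables $x_i\mapsto G_i(x_i)$ preserves $P_x$, so we may take $g=1$. An affine $\varphi$ has $m=\infty$. Conversely, we show that $\varphi$ is affine whenever $m>2$. This is immediate for $p=1$, so let $p\ge2$ and $L=\sum_iL_i$.

Differentiating the constant $\log\pi_0=\sum_i\log\varphi_i$ with respect to $x_j$ gives $L\varphi_j=0$, that is, $\sum_ir_{ij}=0$. Hence $\sum_jr_{jj}=-2\pi_1/\pi_0$ is constant. A second differentiation with respect to $x_j$ gives $L\varphi_{jj}=\sum_i\varphi_{ij}^2/\varphi_i^2$, so $Lr_{jj}=\sum_ir_{ij}^2$. As in the classical Bochner argument,
$$0=L\sum_jr_{jj}=\sum_{i,j}r_{ij}^2 ,$$
and $\varphi$ is affine. The example with $m=2$ is in Section 3.1. $\square$

**Proof of Theorem 3.** If $p=2$, then $P=\lambda(\lambda-\theta)$. Equation (1) says that $\varphi_{12}=0$ if $\theta=0$, and that $\partial_1\partial_2e^{\theta\varphi}=0$ otherwise. This proves (i) and its converse.

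Now let $p=3$. Write
$$P=\lambda^3+s\lambda^2+2\eta\lambda,\qquad (a,b,c)=(r_{23},r_{13},r_{12}),\qquad\sigma=ab+bc+ca .$$
Equation (1) means that $a+b+c=s$ and $\varphi_{123}=2\eta\varphi_1\varphi_2\varphi_3$.

*Step 1: a constant Jacobian.* Differentiation gives $L_1a=2\eta-a(b+c)=2\eta-sa+a^2$, and similarly for $L_2b$ and $L_3c$. Since $a+b+c$ is constant, there are functions $A,B,C$ such that
$$\begin{array}{lll}
L_1a=2\eta-ab-ac,&L_1b=ac-\eta+A,&L_1c=ab-\eta-A,\\
L_2a=bc-\eta-B,&L_2b=2\eta-ab-bc,&L_2c=ab-\eta+B,\\
L_3a=bc-\eta+C,&L_3b=ac-\eta-C,&L_3c=2\eta-ac-bc.
\end{array}\tag{A.5}$$
This system is invariant under cyclic permutations. It is also invariant under the exchange of inputs 1 and 3, which we denote by a star:
$$(a,b,c,A,B,C)^*=(c,b,a,-C,-B,-A).$$

Applying (A.2) to $a$ gives $L_1L_2a=(a-b-2c)L_2a+cL_1a$. By (A.5), this reads $L_1B=M$, where
$$M=2c^2(a+b)+b^2(a+c)+(c-b)A+(a-b-2c)B+\eta(a-2b-5c).\tag{A.6}$$
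By symmetry, $L_3B=-M^*$ and
$$L_3A=2b^2(a+c)+a^2(b+c)+(b-a)C+(c-a-2b)A+\eta(c-2a-5b).$$

The relation $[L_1,L_3]B=b(L_1-L_3)B$ becomes $N+N^*=0$, with $N=L_3M+bM$. Substituting the derivatives just listed gives
$$\begin{aligned}N={}&C(A+2B)+kA+k^*C+lB-9\eta^2+\eta(5a^2+2b^2-c^2-2\sigma)\\
&+2c^3(a+b)-2a^3(b+c)+c^2(a^2+2b^2)+2abc(4a+b-2c),\end{aligned}$$
where
$$k=b^2+c^2+ab-3ac-3bc+3\eta,\qquad l=l^*=6ac+2b(a+c)-2a^2-2c^2-4\eta .$$
The terms linear in $A,B,C$ cancel in $N+N^*$. What remains is
$$AB+BC+CA+(\sigma-3\eta)^2=\Delta,\qquad\Delta:=2\eta(9\eta-s^2).$$
By (A.5), the left side is the determinant with rows $(L_j\varphi)_j$, $(L_ja)_j$ and $(L_jb)_j$. Thus
$$d\varphi\wedge da\wedge db=\Delta\,\varphi_1\varphi_2\varphi_3\,dx_1\wedge dx_2\wedge dx_3.\tag{A.7}$$

*Step 2: $\Delta=0$.* Suppose not. Then $(\varphi,a,b)$ are local coordinates, with $c=s-a-b$. We compute the divergence of $L_1$ for the volume form (A.7) in two ways. In the coordinates $x$, it equals $\partial_1(\varphi_2\varphi_3)/(\varphi_1\varphi_2\varphi_3)=b+c$. In the new coordinates, (A.5) shows that it equals $(2a-s)-a+\partial_bA$. Hence $\partial_bA=2(b+c)$. With cyclic symmetry, this gives
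$$A=b^2-c^2+F(\varphi,a),\qquad B=c^2-a^2+G(\varphi,b)$$
for some smooth $F$ and $G$.

Insert the expression for $B$ into $L_1B=M$:
$$2c(ab-\eta-A)-2a(2\eta-ab-ac)+G_\varphi+G_b(ac-\eta+A)=M .$$
Now fix $\varphi$ and $b$, so that $c$ and $B$ are affine in $a$. Collecting the terms in $A$ gives
$$(G_b+b-3c)A=4a^3+\text{a polynomial in }a\text{ of degree at most }2 .$$
The factor on the left is $3a$ plus a constant. Therefore $F(\varphi,\cdot)=A-b^2+c^2$ agrees on an interval with a rational function that is asymptotic to $\frac73a^2$ at infinity.

Exchanging inputs 2 and 3 preserves $P$ and $a$, exchanges $b$ and $c$, and replaces $A$ by $-A$. It thus replaces $F$ by $-F$. The same argument then shows that the same rational function is asymptotic to $-\frac73a^2$, a contradiction.

So $\eta=0$ or $\eta=s^2/9$, which gives the two forms of $P$ in (ii). The last assertion of (ii) follows from (A.1) and the identity $\partial_t(\partial_t-\theta)(\partial_t-2\theta)=(\theta u)^3\partial_u^3$ for $u=e^{\theta t}$.

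From now on $\eta=0$ and $s=-\theta$. Consider the three forms $d\varphi\wedge da$, $d\varphi\wedge db$ and $d\varphi\wedge dc$. Each point of a dense open set has a neighbourhood on which either one of them vanishes identically, or none of them vanishes anywhere. Step 3 treats the first case, and Steps 4 and 5 treat the second.

*Step 3: families (a), (b) and (c).* Suppose that $d\varphi\wedge da=0$ on a box. Then $L_1a=L_2a=L_3a$, so $B=\sigma$ and $C=-\sigma$. It follows that
$$L_3L_2a=L_3(bc)+M^*=a(b+c)(5a+b+c),\qquad L_3L_1a=a(b+c)(b+c-a).$$
These are equal, so $a^2(s-a)=0$. By continuity, $a\equiv0$ or $a\equiv-\theta$.

Let $a\equiv0$, so that $\varphi_{23}=0$. If $\theta=0$, write $\varphi=f+\tilde f$. If $\theta\neq0$, write $e^{\theta\varphi}=f\tilde f$. In both cases $f=f(x_1,x_2)$ and $\tilde f=\tilde f(x_1,x_3)$. By (A.1), $D\varphi^2=0$ in the first case and $De^{\theta\varphi}=0$ in the second. Both equations say that $\partial_1(\partial_2f\,\partial_3\tilde f)=0$. Hence $\partial_1\log|\partial_2f|=-\partial_1\log|\partial_3\tilde f|$ depends on $x_1$ only. Integrating,
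$$f=\mu(x_1)z_2+\nu_1(x_1),\qquad\tilde f=z_3/\mu(x_1)+\nu_2(x_1)$$
for some rescalings $z_2,z_3$. After renaming, this gives (a) and (b).

Let $a\equiv-\theta\ne0$. Then $\partial_2\partial_3e^{\theta\varphi}=0$, so $e^{\theta\varphi}=f(x_1,x_2)-\tilde f(x_1,x_3)$. Since $\varphi_{123}=0$, the integral of $\theta\varphi_{23}$ over a rectangle in $(x_2,x_3)$ does not depend on $x_1$. Its exponential is a cross-ratio of the four numbers
$$f(x_1,x_2),\quad f(x_1,x_2'),\quad\tilde f(x_1,x_3),\quad\tilde f(x_1,x_3').$$
Fix $x_1^0$ and put $z_2=f(x_1^0,x_2)$, $z_3=\tilde f(x_1^0,x_3)$. Let $\Theta_{x_1}$ be the Möbius map that carries three fixed distinct values of these functions at $x_1^0$ to the corresponding values at $x_1$. Invariance of the cross-ratio gives $f=\Theta_{x_1}(z_2)$ and $\tilde f=\Theta_{x_1}(z_3)$. Near $x_1^0$, this map has a smooth matrix of determinant one. If $(\mu,\nu)$ is its second row, then $\Theta_{x_1}(z_2)-\Theta_{x_1}(z_3)$ is the expression in (c).

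*Step 4: a translation symmetry.* Suppose that none of the three forms vanishes. By (A.7) with $\Delta=0$, there is locally a nonvanishing vector field $\mathcal Z$ that annihilates $\varphi,a,b,c$. Since $L_1\varphi=1$ and $L_1a$ is a function of $a$, the bracket $[L_1,\mathcal Z]$ annihilates $\varphi$ and $a$. It is therefore a multiple of $\mathcal Z$. By symmetry, $[L_i,\mathcal Z]=\gamma_i\mathcal Z$ for all $i$.

The Jacobi identity, (A.2) and $\mathcal Zr_{ij}=0$ give, for $i\ne j$,
$$L_i\gamma_j-L_j\gamma_i=r_{ij}(\gamma_i-\gamma_j).$$
This says that the one-form taking the value $\gamma_i$ on $L_i$ is closed. Write it as $d\psi$ and replace $\mathcal Z$ by $e^{-\psi}\mathcal Z$. Then $[L_i,\mathcal Z]=0$ for all $i$. Applying this to $x_j$ with $j\ne i$ shows that $\mathcal Z=\sum_jf_j(x_j)\partial_j$.

No $f_j$ vanishes on an interval. Indeed, if $f_1=0$ there, then $\mathcal Z\varphi=0$ makes $\varphi_2/\varphi_3$ free of $x_1$, that is, $b=c$. By (A.5), $A=0$ and $B=-2ab-b^2$. Then (A.6) gives $0=M-L_1B=6b^2(s-b)$. So $b$ is locally constant, contrary to $d\varphi\wedge db\ne0$.

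Off a closed nowhere dense set, we can thus rescale so that $\mathcal Z=\sum_i\partial/\partial z_i$. In these coordinates, $\varphi_{23}$ is translation-invariant and free of $z_1$, so it is a function of $t_1$. Likewise $\varphi_{13}$ and $\varphi_{12}$ are functions of $t_2$ and $t_3$. Subtracting suitable functions of $t_1,t_2,t_3$ from $\varphi$ leaves an additive, translation-invariant function. Such a function is affine in the $t_i$. Hence $d\varphi=\sum_iw_i(t_i)\,dt_i$.

*Step 5: family (d).* Let $\varphi$ be any function of this last form with nonvanishing partial derivatives. Then $\varphi_{123}=0$, and cyclically $\varphi_1=w_3-w_2$ and $\varphi_{23}=-w_1'$. In particular the $w_i$ are distinct.

Put $\Pi(w)=\prod_i(w-w_i)$. Let $\Lambda$ be the polynomial of degree at most two with $\Lambda(w_i)=w_i'$. Its coefficient of $w^2$ is
$$S=\sum_i\frac{w_i'}{\Pi'(w_i)}=a+b+c .$$
Let a dot denote differentiation along a direction in the plane $\sum t_i=0$, acting on the coefficients in the case of a polynomial. Define
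$$\chi_i=\frac{2\{w_i''-\Lambda'(w_i)w_i'\}}{\Pi'(w_i)} .$$
Differentiating $\Lambda(w_i)=w_i'$ gives $2\dot\Lambda(w_i)=\chi_i\Pi'(w_i)\dot t_i$. By Lagrange interpolation,
$$2\dot S=\sum_i\chi_i\dot t_i.\tag{A.8}$$

Suppose that $S\equiv s$. By (A.8), the $\chi_i$ have a common value $\chi$. The polynomial $R=\Lambda^2+\chi\Pi$ has coefficient $s^2$ at $w^4$ and satisfies
$$R(w_i)=(w_i')^2,\qquad R'(w_i)=2w_i''.$$
Differentiating the first identity and using the second gives $\dot R(w_i)=0$ for all $i$. In a direction with $\dot t_1=0$, the second identity also gives $\dot R'(w_1)=0$. Since $\dot R$ has degree at most three, it vanishes. The same holds in a direction with $\dot t_2=0$. So $R$ has constant coefficients, which proves (d).

*Step 6: the converse.* Suppose that (d) holds. The polynomial $R-\Lambda^2$ vanishes at the $w_i$, so
$$R-\Lambda^2=\Pi(w)\{(s^2-S^2)w+\chi\}$$
for some $\chi$. Differentiating in $w$ at $w_i$ gives $\chi_i=(s^2-S^2)w_i+\chi$. By (A.8), $2\,dS=(s^2-S^2)\,d\varphi$. Since $S=s$ at one point, uniqueness for ordinary differential equations gives $S\equiv s$. So $\varphi$ is balanced.

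In case (a), $De^{\lambda\varphi}=\lambda^3\varphi_1e^{\lambda\varphi}$ and $\varphi_2\varphi_3=1$. In cases (b) and (c), $D\varphi=De^{\theta\varphi}=0$, which gives $\varphi_{123}=0$ and $a+b+c=-\theta$. $\square$

**Proof of Theorem 4.** The smoothed distribution function at $y$ lies between the values of the empirical one at $y-h$ and $y+h$. Hence $|\hat\xi_\alpha-\xi_{\alpha,n}|\le h$, and we may work with sample quantiles.

(i) Put $k=\lfloor n(1-\alpha_n)\rfloor+1$, so that $\xi_{\alpha_n,n}(x)$ is the $k$th largest $Z_i^x$ and $k/n\to0$. Let $\tau_x$ be the inverse of $H(x,\cdot)$. By (A.4), as $u\downarrow0$,
$$\tau_x(u)\sim c_xu^{1/\rho},\qquad\tau_x'(u)\sim c_xu^{1/\rho-1}/\rho,\qquad c_x>0 .$$

For $x\ne x'$ and small $t$, the events defining $H(x,t)$ and $H(x',t)$ are almost surely disjoint. The probability integral transform maps them to the two ends of a single uniform sample. So, with probability tending to one,
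$$E_n=\tau_{x'}(1-U_{(n-k+1)})-\tau_x(U_{(k)}),$$
where the $U_{(j)}$ are uniform order statistics. The pair $(U_{(k)},1-U_{(n-k+1)})$ can be represented as $n^{-1}(\Gamma_k,\Gamma_k')\{1+O_p(n^{-1/2})\}$, with independent Gamma$(k)$ variables $\Gamma_k,\Gamma'_k$. Write
$$E_n=\delta_n+s_nW_n,\qquad\delta_n=\tau_{x'}(k/n)-\tau_x(k/n),\qquad s_n=(k/n)^{1/\rho}k^{-1/2}.$$

Every subsequence has a further subsequence along which $k$ is constant or $k\to\infty$. In the first case, $W_n$ converges in law to
$$\sqrt k\,\big[c_{x'}\{(\Gamma_k'/k)^{1/\rho}-1\}-c_x\{(\Gamma_k/k)^{1/\rho}-1\}\big].$$
In the second, it converges to the centred normal law with variance $(c_x^2+c_{x'}^2)/\rho^2$. Thus $W_n$ is tight and has no degenerate limit point.

Put $\ell_n=(k/n)^{1/\rho}$. Then $s_n=n^{-1/2}\ell_n^{1-\rho/2}$, and $\delta_n=O(\ell_n^m)$ by Theorem 1. The stated choice of $\alpha_n$ makes both $O(\varepsilon_n)$.

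For the lower bound, take $x,x'$ with $v_{m-1}(x)\ne v_{m-1}(x')$, so that $|\delta_n|\asymp\ell_n^m$. Suppose that $E_n=o_p(\varepsilon_n)$. Nondegeneracy forces $s_n=o(\varepsilon_n)$, and then $\delta_n=o(\varepsilon_n)$. The latter gives $\ell_n=o(n^{-1/(2m+\rho-2)})$. Since $\rho>2$, this implies $s_n/\varepsilon_n\to\infty$, a contradiction.

(ii) We work on a box where parallelism holds, as specified at the end of the proof of Theorem 1. There $H$ and $d_\alpha$ do not depend on $x$, and $\partial_tH$ is positive and continuous at $d_\alpha$. By the multivariate Donsker theorem, the empirical frequencies of the events $\{X\le x,Y>y\}$ are uniformly within $O_p(n^{-1/2})$ of their probabilities. Hence $\sup_I|\hat\xi_\alpha-\varphi+d_\alpha|=O_p(n^{-1/2})$, and
$$T_n=d_\alpha-\min\{\varphi(X_i)-Y_i:X_i\in I\}+O_p(n^{-1/2}).$$
The minimum is nonnegative. It is $O_p(n^{-1/\beta})$ because $\mathbb P(X\in I,\ \varphi(X)-Y\le t)\asymp t^\beta$. $\square$
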